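# Regression with Errors in Variables Can Be Easier than Deconvolution: Minimax Rates over Besov Classes of Unbounded Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $L_2$ estimation of a regression function in a Besov ball $B_{spq}$ when the covariate carries a known ordinary smooth error of order $d$. The design density is unknown, Lipschitz and bounded away from zero. The error has a bounded density and, for the lower bounds, satisfies a regularity condition met by the Laplace law and by gamma laws of shape at least one. Let $1\le p<2$ and $1/p-1/2<s<\min\{1/p,(2d+1)(1/p-1/2)\}$. If the response noise has a bounded conditional moment of order $t>2$, the minimax risk is smaller, by a power of $n$, than the rate of deconvolution. We find its exact order for every $t\ge2$, except on one boundary where a logarithmic gap remains. For normal responses of known variance, the order off that boundary is $n^{-\alpha}$ with $\alpha=\min\{(2s+1-2/p)/(2d),\ sp/(2d+1)\}$. Poisson responses have the same exponent. The estimator discards the small responses at fine resolution levels. Outside the stated range of $s$ and $p$, neither normal nor Poisson responses permit a polynomial gain.

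## 1. Introduction

Let $U$ be a response and $X$ a covariate with density $f$, and write $\mu(x)=E(U\mid X=x)$. In the errors-in-variables model the data are $n$ independent copies of $(Y,U)$, where $Y=X+W$. The error $W$ is independent of $(X,U)$, and its known characteristic function decays polynomially with order $d$. We measure the risk of an estimator of $\mu$ by its mean integrated squared error.

Kim and Koo (1999) estimate the wavelet coefficients of $\gamma=\mu f$ by deconvolution and divide by an estimate of $f$. Over Besov classes with $p\ge2$ and $s>1/2$, their squared error is $O_P(n^{-2s/(2s+2d+1)})$. They require only a bounded conditional variance of the response, and give normal and Poisson responses as examples.

Their empirical coefficients are linear in the responses, with standard deviation $O(n^{-1/2}2^{jd})$ at level $j$. This suggests that, on the whole Besov scale, the problem behaves like the Gaussian sequence model with those noise levels, which is the usual idealization of deconvolution. For $s>(1/p-1/2)_+$, the minimax exponent of that model is
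$$\alpha_0=\min\Big\{\frac{2s}{2s+2d+1},\ \frac{1-2\nu}{2d+1-2\nu}\Big\},\qquad \nu=\frac1p-s. \tag{1.1}$$
The second term is the smaller one in the sparse zone $s<(2d+1)(1/p-1/2)$, where the risk has order $(\log n/n)^{\alpha_0}$; see Donoho (1995) and Johnstone and Paul (2014). Deconvolution rates are also what Fan and Truong (1993), Koo and Lee (1998), Comte and Taupin (2007) and Chichignoud, Hoang, Pham Ngoc and Rivoirard (2017) obtain for regression over their respective classes.

We show that the analogy fails in the region
$$1\le p<2,\qquad \frac1p-\frac12<s<\min\Big\{\frac1p,\ (2d+1)\Big(\frac1p-\frac12\Big)\Big\}, \tag{1.2}$$
where Besov balls contain unbounded functions. Under the design and error conditions of Section 3.1, a conditional noise moment of order $t\ge2$ gives the minimax exponent
$$\alpha(t)=\frac{1-2\nu}{2d+1-\nu\min(t,p^*,t_0)},\qquad p^*=\frac1\nu,\quad t_0=\frac{(2d+1)(2-p)}{sp}. \tag{1.3}$$
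Both $p^*$ and $t_0$ exceed 2 in (1.2), so $\alpha(t)>\alpha_0$ whenever $t>2$. Even for $t=2$ the logarithm of the sparse zone disappears. For example, take exponential errors, $p=1$ and $s=2/3$. The deconvolution rate is $(\log n/n)^{1/7}$. The regression rate is $n^{-1/7}$ under a variance bound, and $n^{-1/6}$ for normal or Poisson responses.

The gain has a simple source. Measurement error mixes the observations from a narrow peak of $\mu$ with the rest of the sample, so all observations contribute to the variance of a deconvolved coefficient. If the peak is tall, its observations can still be recognized by their responses. Deleting every response with $|U|\le A$ changes the regression function by at most $A$ and removes most of that variance. We let $A$ grow with the resolution level.

The exponent $sp/(2d+1)$, which is (1.3) when $t_0$ is the minimum, is of the kind known for inverse problems whose target is assumed bounded; see Lepski and Willer (2019) and del Álamo and Munk (2020). Here it arises without that assumption. Unbounded Besov classes in direct density estimation are studied by Birgé (2014) and Sart (2021). Our proofs borrow the median of means (Nemirovsky and Yudin, 1983), level-dependent thresholds (Delyon and Juditsky, 1996) and Prouhet's sign sequence (see Allouche and Shallit, 1999). That positivity helps to locate sparse objects is a theme of Donoho, Johnstone, Hoch and Stern (1992).

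Section 2 fixes notation. Section 3 describes the estimator and states the results, and Section 4 contains the proofs.

## 2. Besov spaces and wavelets

We write $h_{j,k}(x)=h(2^jx-k)$, with no normalizing factor. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters of the model, but not on $n$, $\mu$ or $f$. Throughout, $n$ is sufficiently large.

### 2.1. Wavelets and windows

Let $\varphi,\psi$ be a Daubechies scaling function and wavelet of class $C^r$, with integer $r>\max(s,d+1)$. Both are supported in $[-R,R]$ for an integer $R\ge2$; see Daubechies (1992). Fix a smooth function $w$ with $1_{[-R,R]}\le w\le1_{[-R-1,R+1]}$. Then
$$|\psi_{j,k}|\le Cw_{j,k},\qquad w_{j,k}\le w_{j-1,\lfloor k/2\rfloor}. \tag{2.1}$$

As in Kim and Koo (1999), $X$ takes values in $I_a=[-a,1+a]$, with $a>0$, and the loss is computed on $I=[0,1]$. Only the indices in $K_j=\{-R,\dots,2^j+R\}$ matter on $I$. Fix $j_0\ge0$ with $(2R+1)2^{-j_0}\le a$. Then $w_{j,k}$ is supported in $I_a$ for all $j\ge j_0$ and $k\in K_j$.

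### 2.2. Besov spaces

Let $s>0$ and $1\le p,q\le\infty$. For $g=\sum_kb_{-1,k}\varphi_{0,k}+\sum_{j\ge0}\sum_kb_{j,k}\psi_{j,k}$, put
$$\|g\|_{spq}=\|b_{-1,\cdot}\|_{l_p}+\big\|(2^{-j\nu}\|b_{j,\cdot}\|_{l_p})_{j\ge0}\big\|_{l_q},\qquad B_{spq}(M)=\{g:\|g\|_{spq}\le M\}.$$
For $0<h\le1$ we shall use the bound
$$\|g\|_{spq}\le Cm^{1/p}h^{\nu} \tag{2.2}$$
in two cases:

(B1). $s<1/p$ and $|g|\le1$, and $g$ is constant on each of $m$ disjoint intervals of length $h$ and zero elsewhere.

(B2). $g$ is a sum of $m$ translates of $g_0(\cdot/h)$, placed in disjoint intervals of length $h$, where $g_0$ is a fixed smooth function supported in $(0,1)$.

To verify (2.2), divide $2^{-j\nu}\|b_{j,\cdot}\|_{l_p}$ by $m^{1/p}h^\nu$. If $2^jh\le1$, the ratio is $O((2^jh)^s)$, because $\|b_{j,\cdot}\|_{l_p}\le C2^{j/p}\|g\|_p$. If $2^jh>1$, it is $O((2^jh)^{-\nu})$ under (B1), since only $O(m)$ wavelets meet a jump. Under (B2) it is $O((2^jh)^{s-r})$, by the vanishing moments of $\psi$. These bounds are summable in $j$, and $\|b_{-1,\cdot}\|_{l_p}\le C(mh)^{1/p}$.

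## 3. Nonlinear wavelet estimators

### 3.1. Notation and conditions

Let $\Phi_W$ be the characteristic function of $W$. Fix $M,M_2,M_3>0$, $M_1\ge1+2a$ and $t\ge2$.

(A1). $W$ has a bounded density $f_W$, and $|\Phi_W(\xi)|\ge M_3(1+|\xi|)^{-d}$.

(A2). On $I_a$, $M_1^{-1}\le f\le M_1$ and $|f(x)-f(x')|\le M_1|x-x'|$.

(A3). $E(|U-\mu(X)|^t\mid X)\le M_2(1+|\mu(X)|)^{t/2}$.

By Plancherel's identity, (A1) forces $\kappa:=d-1/2>0$. The next condition is used only for lower bounds. Write $\Delta_hg(y)=g(y)-g(y-h)$.

(A4). There are an integer $N\ge1$ and numbers $x_*,\eta$ with $0<\eta<|x_*|\le1/4$ such that, for all small $h>0$,
$$\int\frac{(\Delta_h^Nf_W(y))^2}{G(y)}\,dy\le Ch^{2d-1},\qquad G(y)=\inf_{|x-x_*|\le\eta}f_W(y-x),$$
where $0/0=0$.

We consider three models. Each requires (A2) and $\mu\in B_{spq}(M)$.

- $\mathcal M_t$ allows every conditional law of $U$ that satisfies (A3).
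- $\mathcal N$ has $U\mid X\sim N(\mu(X),\sigma^2)$, with $\sigma>0$ known.
- $\mathcal P$ has $\mu\ge0$ on $I_a$ and $U\mid X\sim\mathrm{Poisson}(\mu(X))$.

For a model $\mathcal M$, let $R_n(\mathcal M)=\inf_{\hat\mu}\sup_{\mathcal M}E\int_I(\hat\mu-\mu)^2$.

The rest of the construction assumes (1.2). Put
$$\tau=\min(t,p^*),\qquad e_j=n^{-1/2}2^{j(d+1/2)},\qquad U^{(A)}=U1\{|U|>A\}.$$
Normal and Poisson responses satisfy (A3) for every $t$, with a suitable $M_2$. For them we take $t=\tau=p^*$.

For $h\in\{\varphi,\psi,w\}$, with $\hat h(\xi)=\int e^{-i\xi x}h(x)\,dx$, we use the real-valued transform of Kim and Koo,
$$(K^jh)(y)=\frac1{2\pi}\int e^{i\xi y}\frac{\hat h(\xi)}{\Phi_W(2^j\xi)}\,d\xi .$$
Split the sample into two halves. Given an odd integer $L$, take $L$ disjoint blocks of the largest possible common size from one half. Let $\mathrm{Med}_L(F(U),h_{j,k})$ be the median of the block means of $F(U)(K^jh)_{j,k}(Y)$.

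### 3.2. Estimator of the marginal density

Choose $i$ with $2^i\asymp n^{1/(2d+3)}$, and form the linear estimator
$$\sum_{k\in K_i}\Big\{\frac{2^i}n\sum_{m=1}^n(K^i\varphi)_{i,k}(Y_m)\Big\}\varphi_{i,k}.$$
Let $f^\star$ be this function clipped to $[M_1^{-1},M_1]$.

### 3.3. Estimator of the regression function

The wavelet coefficients of $\gamma$ are $c_{j,k}=2^jE[U\psi_{j,k}(X)]$. Choose $J$ with $2^J\asymp n^{1/(2d+1-\nu\tau)}$. Given odd integers $L_j\ge3$ for $j_0\le j\le J$, set
$$z_j=L_j^{1/2}e_j,\qquad A_j=\min(z_j,z_j^{2/\tau}).$$
From the second half of the sample compute
$$\hat c_{j,k}=2^j\,\mathrm{Med}_{L_j}(U^{(A_j)},\psi_{j,k}),\qquad c^\star_{j,k}=\hat c_{j,k}1\{|\hat c_{j,k}|>2y_{j,k}C_1A_j\}.$$
Here $C_1$ is the constant in (4.7), and the multipliers $y_{j,k}\in[2,\infty]$ depend only on the first half. Let $\hat a_k$ be the sample mean of $2^{j_0}U(K^{j_0}\varphi)_{j_0,k}(Y)$. The estimator is
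$$\mu^\star=\frac{\gamma^\star}{f^\star},\qquad\gamma^\star=\sum_{k\in K_{j_0}}\hat a_k\varphi_{j_0,k}+\sum_{j=j_0}^J\sum_{k\in K_j}c^\star_{j,k}\psi_{j,k}. \tag{3.1}$$

The simple choice $y_{j,k}=2$, with $L_j$ a large multiple of $\log n$, attains all our rates up to logarithms. Sections 4.3 and 4.4 refine this choice near the level that dominates the risk. The tuning uses the parameters of the model, and we do not study adaptation to them.

### 3.4. Asymptotic properties

In all three theorems, (A1) and (A4) hold and $1\le q\le\infty$. The upper bounds are attained by (3.1) and do not need (A4).

**Theorem 1.** *Assume (1.2), and let $t\ge2$ and $\tau=\min(t,p^*)$. Then*
$$R_n(\mathcal M_t)\asymp\begin{cases}n^{-(1-2\nu)/(2d+1-\nu\tau)},&\tau<t_0,\\[2pt] (\log n/n)^{sp/(2d+1)},&\tau>t_0.\end{cases}$$
*If $\tau=t_0$, the second expression is a lower bound and $\log n$ times it is an upper bound, up to constants. All of this remains true if the factor $(1+|\mu(X)|)^{t/2}$ is deleted from (A3).*

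**Theorem 2.** *Assume (1.2), and let*
$$\alpha=\min\Big\{\frac{1-2\nu}{2d},\ \frac{sp}{2d+1}\Big\}.$$
*If $p^*\ne t_0$, then $R_n(\mathcal N)\asymp n^{-\alpha}$. If $p^*<t_0$, then $R_n(\mathcal P)\asymp n^{-\alpha}$. In every case, both risks lie between $cn^{-\alpha}$ and $Cn^{-\alpha}(\log n)^{1+\alpha}$.*

**Theorem 3.** *Let $1\le p\le\infty$ and $s>(1/p-1/2)_+$, and suppose that (1.2) fails. Then $R_n(\mathcal N)$ and $R_n(\mathcal P)$ are at least $cn^{-\alpha_0}$.*

Thus (1.2) is exactly the region in which these two response models improve on the exponent (1.1). In particular, for $p\ge2$ the rate of Kim and Koo cannot be improved in either of their examples.

**Remark 3.1.** All lower bounds hold with a known uniform design. The lower bound of Theorem 2 holds even for noiseless responses $U=\mu(X)$.

**Remark 3.2.** Gamma laws of shape $d\ge1$ and the Laplace law, for which $d=2$, satisfy (A1) and (A4). Take $N>d$, $x_*=-1/4$ and $\eta=1/8$. Since $|\Phi_W(\xi)|\asymp(1+|\xi|)^{-d}$, Plancherel's identity gives $\int(\Delta_h^Nf_W)^2\le Ch^{2d-1}$. On $[-1,1]$, $G$ is bounded below wherever $\Delta_h^Nf_W\ne0$. Outside that interval, $|\Delta_h^Nf_W|\le Ch^Nf_W$ and $G\ge cf_W$.

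## 4. Proofs

Sections 4.1–4.4 assume (1.2) and (A1)–(A3). We often use $0<\nu<1/2$, $s<1$ and $sp+\nu p=1$.

### 4.1. Preliminary bounds

**Lemma 1.** *There is a constant $C_0$ such that, for odd $L\le n/3$ and $x>0$,*
$$\Pr\Big\{|\mathrm{Med}_L(F(U),h_{j,k})-EF(U)h_{j,k}(X)|>xC_0(L/n)^{1/2}2^{j\kappa}(EF(U)^2)^{1/2}\Big\}\le x^{-L}.$$

*Proof.* Fourier inversion gives $E[(K^jh)_{j,k}(Y)\mid X,U]=h_{j,k}(X)$. Integrating over $W$ first, we get
$$E[F(U)^2(K^jh)_{j,k}(Y)^2]\le\|f_W\|_\infty2^{-j}\|K^jh\|_2^2\,EF(U)^2\le C2^{2j\kappa}EF(U)^2. \tag{4.1}$$
We may assume $x\ge1$. For large $C_0$, Chebyshev's inequality shows that a block mean has the stated deviation with probability at most $1/(4x^2)$. If the median deviates, so do at least $L/2$ blocks. This has probability at most $2^L(4x^2)^{-L/2}=x^{-L}$. ∎

For $j\ge j_0$ and $k\in K_j$, let $X',X''$ be independent with density proportional to $w_{j,k}f$. Define
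$$D_{j,k}=\mu(X')-\mu(X''),\qquad o_{j,k}=(ED_{j,k}^2)^{1/2}.$$

**Lemma 2.** *Uniformly over the model,*
$$\sum_{k\in K_j}(o_{j,k}^p+|c_{j,k}|^p)\le C2^{j\nu p}, \tag{4.2}$$
$$|c_{j,k}|\le CE|D_{j,k}|+C2^{-j/2}, \tag{4.3}$$
$$\Pr(|\mu(X)|>A)\le CA^{-p^*},\qquad E(U^{(A)})^2\le C\min(1,A^{2-\tau})\qquad(A>0), \tag{4.4}$$
$$E(|U^{(A)}|\mid X)\le C|\mu(X)|1\{|\mu(X)|>A/2\}+C\qquad(A\ge1). \tag{4.5}$$

*Proof.* The quantity $o_{j,k}$ is a seminorm in $\mu$, so we treat each level $i\ge-1$ of $\mu$ separately. Its coefficients satisfy $\|b_{i,\cdot}\|_{l_p}\le C2^{i\nu}$. Only basis functions that meet the support of $w_{j,k}$ contribute.

If $i\ge j$, the contribution to $o_{j,k}$ is at most $C2^{-(i-j)/2}$ times the $l_2$ norm of those coefficients, and hence times their $l_p$ norm. Each coefficient occurs for $O(1)$ values of $k$. The $l_p$ norm in $k$ is therefore at most $C2^{j\nu}2^{-(i-j)(1/2-\nu)}$.

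If $i<j$, the contribution is at most $C2^{i-j}$ times the largest of those coefficients. Each now occurs for $O(2^{j-i})$ values of $k$, which gives $C2^{j\nu}2^{-(j-i)(1-s)}$. Summing over $i$ proves (4.2) for $o_{j,k}$.

Next, subtract $E\mu(X')$ from $\mu$ in $c_{j,k}=2^j\int\mu f\psi_{j,k}$. Since $f$ is Lipschitz, $|2^j\int f\psi_{j,k}|\le C2^{-j}$. By (2.1),
$$|c_{j,k}|\le CE|D_{j,k}|+C\int w_{j,k}|\mu|.$$
As $\|\mu\|_2\le C$, the last integral is $O(2^{-j/2})$ and its sum over $k$ is bounded. This proves (4.3) and the rest of (4.2).

The sum of the levels of $\mu$ below $j$ is bounded by $C2^{j\nu}$, and the remainder has $L_p$ norm at most $C2^{-js}$. For large $A$, choose $j$ with $2^{j\nu}\asymp A$ so that the first bound is at most $A/2$. Markov's inequality gives
$$\Pr(|\mu(X)|>A)\le CA^{-p}2^{-jsp}\le CA^{-p^*}.$$
For bounded $A$ this estimate is trivial.

Put $Z=U-\mu(X)$. By (A3) and Jensen's inequality, $E|Z|^\tau\le CE(1+|\mu(X)|)^{\tau/2}\le C$. Also,
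$$|U^{(A)}|\le2|\mu(X)|1\{|\mu(X)|>A/2\}+2|Z|1\{|Z|>A/2\}. \tag{4.6}$$
Squaring and integrating gives the second part of (4.4), since $p^*>2$.

Finally, take conditional expectations in (4.6). Where $|\mu(X)|\le A/2$, the result is at most $4E(Z^2\mid X)/A\le C$. Elsewhere it is at most $C|\mu(X)|$. This is (4.5). ∎

Deleting the small responses biases a coefficient by at most $A_jM_1\|\psi\|_1$. Moreover $z_j\min(1,A_j^{1-\tau/2})=A_j$. Lemma 1 and (4.4) therefore give a constant $C_1$, independent of $L_j$, such that
$$\Pr(|\hat c_{j,k}-c_{j,k}|>xC_1A_j)\le x^{-L_j}\qquad(x\ge1). \tag{4.7}$$
Let $E_2$ denote expectation given the first half of the sample. We claim that
$$E_2(c^\star_{j,k}-c_{j,k})^2\le C\min(c_{j,k}^2,\,y_{j,k}^2A_j^2)+CA_j^2\,y_{j,k}^{2-L_j}. \tag{4.8}$$
Drop the indices and put $v=C_1A_j$. The case $y=\infty$ is trivial. If $|c|>yv$, use $|c^\star-c|\le|\hat c-c|+2yv$ and $E(\hat c-c)^2\le3v^2$. If $|c|\le yv$, then
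$$(c^\star-c)^2\le c^2+(\hat c-c)^21\{|\hat c-c|>yv\},$$
and by (4.7) the last term has mean at most $3v^2y^{2-L_j}$. This proves (4.8).

The next lemma will remove the logarithms. A nonnegative mass in a small window also lies in every ancestor of that window, where it can be estimated more accurately.

**Lemma 3.** *Fix an odd $L_0\ge3$ with $\kappa L_0\ge p^*+2$, and a level $j$. Write $k(g)=\lfloor k/2^g\rfloor$. For $0\le g\le j-j_0$ and $l\in K_{j-g}$, let $V_{g,l}\ge0$ be numbers with estimates $\hat V_{g,l}$. Suppose that $V_{g,k(g)}$ is nondecreasing in $g$ for each $k\in K_j$. Suppose also that, for some $\theta>0$, $H\ge1$, $0<\delta\le1$ and integer $g_0\ge0$,*

*(i) $\Pr(|\hat V_{g,l}-V_{g,l}|>x\theta)\le(\delta2^{-\kappa(g-g_0)}/x)^{L_0}$ for $g\ge g_0$ and $x\ge1$;*

*(ii) $\#\{l:V_{g,l}>\theta\}\le H2^{p^*g}$ for all $g$.*

*Let $S=\{k\in K_j:\hat V_{g,k(g)}>2\theta\text{ for all }g_0\le g\le j-j_0\}$. Then*
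$$E|S|\le CH2^{(p^*+1)g_0},\qquad \Pr(k\notin S)\le C(\delta\theta/V_{0,k})^2\quad\text{if }V_{0,k}\ge4\theta.$$

*Proof.* We may assume $g_0\le j-j_0$, since otherwise $S=K_j$ and $|K_j|\le C2^{g_0}$.

If $V_{0,k}\ge4\theta$ and $k\notin S$, some $\hat V_{g,k(g)}$ with $g\ge g_0$ has error greater than $V_{0,k}/3$. Summing (i) over $g$ gives the second assertion.

For the first, let $g_k$ be the least $g\ge g_0$ with $V_{g,k(g)}>\theta$. Put $g_k=j-j_0+1$ if there is none. At most $CH2^{(p^*+1)g}$ indices have $g_k=g$. This follows from (ii), or from $|K_j|\le C2^j$ for the last value of $g$. If $g_k=g>g_0$, then $k\in S$ requires an error greater than $\theta$ at generation $g-1$. By (i), this has probability at most $2^{-(p^*+2)(g-1-g_0)}$. Summing over $g$ completes the proof. ∎

### 4.2. Reduction to single levels

By (4.1) and (A2), $\sup_{x\in I}E(f^\star(x)-f(x))^2\le Cn^{-2/(2d+3)}$. We have
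$$\mu^\star-\mu=\frac{\gamma^\star-\gamma}{f^\star}+\frac{\mu(f-f^\star)}{f^\star},\qquad\|\mu\|_2\le C.$$
The scaling coefficients contribute $O(1/n)$ to the risk. By (4.2), the levels above $J$ contribute $O(2^{-J(1-2\nu)})$. We shall choose the tuning so that, for $j_0\le j\le J$,
$$\sum_{k\in K_j}E(c^\star_{j,k}-c_{j,k})^2\le C2^{j\nu p}A_j^{2-p}. \tag{4.9}$$
It then follows that
$$E\int_I(\mu^\star-\mu)^2\le Cn^{-2/(2d+3)}+C2^{-J(1-2\nu)}+C\sum_{j=j_0}^J2^{-jsp}A_j^{2-p}. \tag{4.10}$$
The second term is $O(n^{-\alpha(t)})$ by the choice of $J$. So is the first, because (1.2) gives
$$\alpha(t)\le\frac{1-2\nu}{2d+1-\nu t_0}=\frac{sp}{2d+1}<\frac{2s}{2s+2d+1}<\frac2{2d+3}.$$

By (4.2),
$$\sum_k\min(c_{j,k}^2,A_j^2)\le A_j^{2-p}\sum_k|c_{j,k}|^p\le C2^{j\nu p}A_j^{2-p}. \tag{4.11}$$
Let $L$ be a large fixed integer. With the simple choice $L_j=2\lceil L\log n\rceil+1$ and $y_{j,k}=2$, we have $|K_j|A_j^p2^{-L_j}\le C$. Thus (4.8) and (4.11) imply (4.9).

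To evaluate the sum in (4.10), put
$$\bar A_j=\min(e_j,e_j^{2/\tau}),\qquad\rho_j=2^{-jsp}\bar A_j^{2-p}.$$
Then $\bar A_j\le A_j\le L_j^{1/2}\bar A_j$. The function $j\mapsto\log_2\rho_j$ is piecewise linear. Its slope is $sp(t_0/2-1)>0$ where $e_j<1$, and $sp(t_0/\tau-1)$ where $e_j>1$.

Under the simple choice, the summands in (4.10) are the $\rho_j$ with $n$ replaced by $n/L_j$. If $\tau>t_0$, they decay geometrically on both sides of a maximum of order $(\log n/n)^{sp/(2d+1)}$. If $\tau=t_0$, each of the $O(\log n)$ summands is at most of that order. This proves the upper bounds of Theorem 1 for $\tau\ge t_0$, and the last upper bound of Theorem 2 for $p^*\ge t_0$.

For the bounds without logarithms, put $j_*=J$ if $\tau<t_0$. If $\tau>t_0$, choose $j_*$ with $e_{j_*}\asymp1$. In both cases,
$$\rho_j\le Cn^{-\alpha(t)}2^{-c\ell},\qquad\ell=|j-j_*|+1.$$
Call a level *critical* if $\ell\le(\log n)^{1/2}$. At critical levels take $L_j=2L\ell+1$, and elsewhere keep the simple choice. Then $L_j\le C\ell^2$ at every level, so
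$$\sum_j2^{-jsp}A_j^{2-p}\le\sum_jL_j^{1/2}\rho_j\le Cn^{-\alpha(t)}.$$

It remains to choose $y_{j,k}$ at the critical levels so that (4.9) holds. Fix such a level and write $A=A_j$. Below, $C'$ denotes constants that do not depend on $L$. Note that $|\log_2(\bar A_j/\bar A_{j_*})|\le C'\ell$.

### 4.3. The upper bound when $\tau<t_0$

Here $\bar A_J\asymp2^{J\nu}$. Hence
$$A\ge1,\qquad2^jA^{-p^*}\le2^{C'\ell},\qquad A^p\le L_j2^{C'\ell}2^{j\nu p}. \tag{4.12}$$
Using the first half of the sample, put
$$V_{g,l}=2^jE[|U^{(A)}|w_{j-g,l}(X)],\qquad\hat V_{g,l}=2^j\,\mathrm{Med}_{L_0}(|U^{(A)}|,w_{j-g,l}).$$
The monotonicity required in Lemma 3 follows from (2.1). By Lemma 1 and (4.4), condition (i) holds with $g_0=0$, $\delta=1$ and $\theta=C_2A$, for a large constant $C_2$.

To check (ii), use (4.5):
$$V_{g,l}\le C2^jE[|\mu(X)|1\{|\mu(X)|>A/2\}w_{j-g,l}(X)]+C_32^g.$$
By (4.4), the first terms sum over $l$ to at most $C2^jA^{1-p^*}$. If $C_32^g\le\theta/2$, at most $C2^jA^{-p^*}$ indices therefore have $V_{g,l}>\theta$. Otherwise their number is at most $C2^j\le C2^j(2^g/A)^{p^*}$. So (ii) holds with $H=2^{C'\ell}$, and Lemma 3 gives a set $S$ with $E|S|\le2^{C'\ell}$.

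Take $y_{j,k}=2$ on $S$ and $y_{j,k}=\infty$ off $S$. By (2.1), $|c_{j,k}|\le CA+CV_{0,k}$. When $|c_{j,k}|/A$ exceeds a large constant, we thus have $V_{0,k}\ge\max(4\theta,c|c_{j,k}|)$. Lemma 3 now shows that, for every $k$,
$$c_{j,k}^2\Pr(k\notin S)\le C\min(c_{j,k}^2,A^2).$$
By (4.8) and (4.11), the left side of (4.9) is at most
$$C2^{j\nu p}A^{2-p}+CA^22^{C'\ell-2L\ell}.$$
For large $L$, (4.12) yields (4.9). This proves the upper bounds of Theorem 1 for $\tau<t_0$ and of Theorem 2 for $p^*<t_0$.

### 4.4. The upper bound for normal responses when $p^*>t_0$

Now $e_j\le2^{C'\ell}$ and $2^{-C'\ell}\le A\le L_j^{1/2}2^{C'\ell}$. In particular $2^{-j/2}=o(A)$, uniformly over critical levels. By (4.3), there is $c_1\in(0,1)$ such that
$$|c_{j,k}|\ge A\quad\Longrightarrow\quad o_{j,k}\ge E|D_{j,k}|\ge c_1|c_{j,k}|. \tag{4.13}$$

We screen for the local oscillation of $\mu$. For each integer $m\ge0$, let $\lambda=\lambda_m=c_14^{-m}/(2+2A)$ and
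$$\begin{aligned}V_{g,l}&=2^j\big\{Ew_{j-g,l}(X)-|Ee^{i\lambda\mu(X)}w_{j-g,l}(X)|\big\}\\&=2^j\min_{v\in\mathbb R}E\big[\{1-\cos\lambda(\mu(X)-v)\}w_{j-g,l}(X)\big].\end{aligned}$$
The second form and (2.1) give monotonicity. Since $1-\cos x\le2|x|^p$ and $\lambda\le1$, it also gives $V_{g,l}\le C2^go_{j-g,l}^p$. By (4.2),
$$\sum_lV_{g,l}\le C2^g2^{j\nu p}. \tag{4.14}$$

Suppose that $|c_{j,k}|\ge A$ and $o_{j,k}\le2^mA$, and write $D=D_{j,k}$. Using $1-|z|\ge(1-|z|^2)/2$ and then (4.13), we find
$$\begin{aligned}V_{0,k}&\ge cE(1-\cos\lambda D)\ge c\lambda^2E[D^21\{|D|\le1/\lambda\}]\\&\ge c\lambda^2(E|D|-\lambda o_{j,k}^2)_+^2\ge c_2\lambda^2A^2.\end{aligned} \tag{4.15}$$
Define $\theta_m=c_2\lambda_m^2A^2/4$, so that $\theta_m\ge2^{-C'(m+\ell)}$.

Normality gives $E(e^{\lambda^2\sigma^2/2}e^{i\lambda U}\mid X)=e^{i\lambda\mu(X)}$. On the first half of the sample, apply $\mathrm{Med}_{L_0}(\cdot,w_{j-g,l})$ to the three uniformly bounded variables
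$$1,\qquad e^{\lambda^2\sigma^2/2}\cos\lambda U,\qquad e^{\lambda^2\sigma^2/2}\sin\lambda U.$$
Substitute the results in the first form of $V_{g,l}$ to obtain $\hat V_{g,l}$. By Lemma 1,
$$\Pr(|\hat V_{g,l}-V_{g,l}|>xCe_j2^{-\kappa g})\le x^{-L_0}.$$
Thus (i) holds with $\theta=\theta_m$, $\delta=2^{-m}$ and some $g_0\le C'(m+\ell)$. Condition (ii) follows from (4.14), with $H=1+C2^{j\nu p}/\theta_m$. Lemma 3 gives sets $S_m$ such that
$$E|S_m|\le2^{j\nu p}2^{C'(m+\ell)},$$
and $\Pr(k\notin S_m)\le C4^{-m}$ whenever (4.15) applies.

Let $m(k)$ be the least $m$ with $k\in S_m$, or $\infty$ if there is none. Take $y_{j,k}=2^{1+m(k)/2}$. For large $L$, the second terms of (4.8) have expected sum at most
$$CA^2\sum_{m\ge0}E|S_m|\,2^{-L\ell(1+m/2)}\le CA^22^{j\nu p}2^{-L\ell/2}\le C2^{j\nu p}A^{2-p}.$$

Consider the first term of (4.8). If $|c_{j,k}|<A$, it is covered by (4.11). Otherwise let $m\ge0$ be least with $o_{j,k}\le2^mA$. By (4.13), $c_{j,k}^2\le C4^mA^2$. Hence
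$$\begin{aligned}E\min(c_{j,k}^2,y_{j,k}^2A^2)&\le2^{m+2}A^2+c_{j,k}^2\Pr(k\notin S_m)\\&\le C2^mA^2\le CA^{2-p}(|c_{j,k}|^p+o_{j,k}^p).\end{aligned}$$
The last step uses $2^m\le1+(2o_{j,k}/A)^p$. Summing with (4.2) proves (4.9), and completes all the upper bounds.

### 4.5. Lower bounds in Theorems 1 and 2

Let $X$ be uniform on $I_a$. Put $T=[1/2-\eta/2,1/2+\eta/2]$ and $T'=x_*+T$. These are disjoint subintervals of $I$, and
$$f_W(y-x')\ge G(y-x)\qquad(x\in T,\ x'\in T'). \tag{4.16}$$

Define Prouhet's signs $\vartheta_i=\pm1$ and constants $\beta_l$ by
$$\sum_{i=0}^{2^N-1}\vartheta_iz^i=\prod_{i=0}^{N-1}(1-z^{2^i})=(1-z)^N\sum_{l=0}^{2^N-N-1}\beta_lz^l.$$
Then
$$\sum_i\vartheta_if_W(y-ih)=\sum_l\beta_l\,\Delta_h^Nf_W(y-lh). \tag{4.17}$$
A *cell* is an interval $Q=[x_0,x_0+2^Nh)\subset T$. Let $\Theta_Q$ equal $\vartheta_i$ on its $i$th subinterval of length $h$, and zero outside $Q$.

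Let $B$ be a binary label with $\Pr(B=1\mid X=x)=\pi(x)$, where $(X,B)$ is independent of $W$. Write $P_\pi$ for the law of $(Y,B)$.

**Lemma 4.** *Suppose that $\pi-\pi'=\theta\Theta_Q$ with $|\theta|\le1$, and that $\int_{T'}\pi'$ and $\int_{T'}(1-\pi')$ are both at least $\zeta>0$. Then*
$$\chi^2(P_\pi,P_{\pi'})\le Ch^{2d+1}/\zeta .$$

*Proof.* By (4.17), for either value of $B$ the difference of the joint densities is a bounded multiple of
$$\sum_l\beta_l\int_0^h\Delta_h^Nf_W(y-x_0-lh-v)\,dv.$$
By (4.16), the density under $P_{\pi'}$ is at least $c\zeta G(y-x)$ for every $x\in T$. Use this with $x=x_0+lh+v$. The Cauchy–Schwarz inequality and (A4) give the bound $C\zeta^{-1}h^2h^{2d-1}$. ∎

We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Let the hypotheses be indexed by $\omega\in\{-1,1\}^m$, with one-observation $\chi^2$ divergence at most $1/n$ between neighbours. Suppose that there are $m$ disjoint subsets of $I$ such that, on the $l$th, $\mu_\omega$ depends only on $\omega_l$. If its two versions there have squared $L_2$ distance at least $\Lambda$, then the minimax risk is at least $cm\Lambda$.

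In each of the four constructions below, $U$ is generated from $B$ by a rule common to all hypotheses, so divergences can only decrease. The constant $\varepsilon>0$ is small, and $\mu$ is extended by zero outside $I_a$. In each case (2.2) gives $\|\mu\|_{spq}\le C\varepsilon\le M$.

*(a) One tall peak hidden by outliers, for $t\le p^*$.* Fix one cell $Q$ and set
$$A=\varepsilon h^{-\nu},\qquad\varrho=h^{\nu t}/2,\qquad\pi_\pm=\varrho+(1-\varrho)1\{\Theta_Q=\pm1\},\qquad U=AB.$$
Then $\mu_\pm=A\pi_\pm$, and
$$E(|U-\mu(X)|^t\mid X)\le2\varrho A^t=\varepsilon^t\le M_2.$$
Lemma 4 applies with $\zeta=\varrho\eta$, so we may take $h=cn^{-1/(2d+1-\nu t)}$. The risk is at least $cA^2h\asymp n^{-(1-2\nu)/(2d+1-\nu t)}$.

*(b) One tall peak hidden by another.* Let $S_0\subset T'$ be an interval of length $h$. Put
$$\pi_\pm=1_{S_0}+1\{\Theta_Q=\pm1\},\qquad\mu_\pm=\varepsilon+\varepsilon h^{-\nu}\pi_\pm.$$
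Since $\pi_\pm$ takes only the values 0 and 1, we have $\mu(X)=\varepsilon+\varepsilon h^{-\nu}B$. Normal, Poisson and noiseless responses can therefore all be generated from $B$. Lemma 4 applies with $\zeta=h$. With $h=cn^{-1/(2d)}$, the risk is at least $cn^{-(1-2\nu)/(2d)}$.

*(c) Many bounded peaks.* Let $S_0$ be the left half of $T'$. Take $m=\lfloor h^{-\nu p}\rfloor$ disjoint cells $Q_l$, which fit in $T$ because $\nu p<1$. Put
$$\pi_\omega=1_{S_0}+\sum_{l=1}^m1\{\Theta_{Q_l}=\omega_l\},\qquad\mu_\omega=\varepsilon(1+\pi_\omega).$$
Again all three kinds of response can be generated from $B$. Lemma 4 applies with $\zeta=\eta/2$. With $h=cn^{-1/(2d+1)}$, the risk is at least $cmh\asymp n^{-sp/(2d+1)}$.

Constructions (b) and (c) prove the lower bound of Theorem 2. Construction (a) and the noiseless version of (b) prove that of Theorem 1 for $\tau<t_0$.

*(d) Bounded peaks at unknown places.* Keep $m=\lfloor h^{-\nu p}\rfloor$. Choose disjoint cells $Q_{l,i}$ for $1\le l\le m$ and $1\le i\le m'$, where $m'=\lfloor ch^{-sp}\rfloor$. For $\omega$ uniform on $\{1,\dots,m'\}^m$, put
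$$\pi_\omega=\frac12+\frac12\sum_{l=1}^m\Theta_{Q_{l,\omega_l}},\qquad U=\varepsilon B.$$
Then $\mu_\omega=\varepsilon\pi_\omega$ and $|U-\mu(X)|\le\varepsilon$.

Condition on all coordinates except $\omega_l$, and let $\pi'$ be $\pi_\omega$ with the $l$th summand deleted. By Lemma 4, the Kullback–Leibler divergence of $P_{\pi_\omega}^{\otimes n}$ from $P_{\pi'}^{\otimes n}$ is at most $Cnh^{2d+1}$. This also bounds the conditional mutual information between $\omega_l$ and the data.

Take $h=(c_3\log n/n)^{1/(2d+1)}$, with $c_3$ so small that this bound is at most $\frac14\log m'$. By Fano's inequality, any estimator of $\omega_l$ errs with probability at least $1/2$. On $\bigcup_iQ_{l,i}$, different values of $\omega_l$ give regression functions at squared distance at least $ch$. Each of these $m$ disjoint sets therefore contributes at least $ch$ to the Bayes risk. The total is of order at least $h^{sp}\asymp(\log n/n)^{sp/(2d+1)}$.

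All the laws used for Theorem 1 satisfy (A3) without the factor $(1+|\mu(X)|)^{t/2}$. Theorems 1 and 2 are proved. ∎

### 4.6. Proof of Theorem 3

Keep the uniform design. Let $k(u\mid v)$ be the normal or Poisson density with mean $v$. Start from a smooth compactly supported function that equals $\varepsilon$ on $I_a$ and has Besov norm at most $M/2$. Fix a nonzero smooth $g_0$ supported in $(0,1)$, with $0\le g_0\le1$.

Take $m$ disjoint cells and $0<\delta\le1$. On the $l$th cell, with left endpoint $x_l$, add
$$\delta\sum_{i:\,\vartheta_i=\omega_l}g_0\big((x-x_l)/h-i\big).$$
By (2.2), the resulting function lies in $B_{spq}(M)$ if $\delta m^{1/p}h^\nu$ is small enough. Changing $\omega_l$ changes the joint density of $(Y,U)$ by a constant multiple of
$$\int_0^h\{k(u\mid\varepsilon+\delta g_0(v/h))-k(u\mid\varepsilon)\}\sum_i\vartheta_if_W(y-x_l-ih-v)\,dv.$$

By (4.16), each joint density is at least $ck(u\mid\varepsilon)G(y-x)$ for every $x\in T$. The $\chi^2$ divergence of $k(\cdot\mid\varepsilon+z)$ from $k(\cdot\mid\varepsilon)$ is $e^{z^2/\sigma^2}-1$ or $e^{z^2/\varepsilon}-1$. It is thus at most $Cz^2$ for $0\le z\le1$. As in Lemma 4, (4.17) and (A4) bound the divergence between neighbours by $C\delta^2h^{2d+1}$. Whenever this is at most $1/n$, Assouad's lemma gives a risk of at least $cm\delta^2h$.

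The choice $m\asymp1/h$, $\delta=ch^s$ and $h\asymp n^{-1/(2s+2d+1)}$ gives the lower bound $cn^{-2s/(2s+2d+1)}$. If $\nu\le0$, we may also take $m=1$, $\delta=ch^{-\nu}$ and $h\asymp n^{-1/(2d+1-2\nu)}$, which gives $cn^{-(1-2\nu)/(2d+1-2\nu)}$.

When (1.2) fails, either the first term of (1.1) is the minimum or $\nu\le0$. In both cases we obtain $cn^{-\alpha_0}$. ∎
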